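# Tie-Invariant Graph Search Captures Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph search must break ties, but some of what it reveals does not depend on how they are broken. Bhaskar, Lindell and Weinstein showed that first-order logic with tie-invariant access to generic search captures L, and with breadth-first search captures NL. They asked which other classes arise from graph search, and whether depth-first search gives polynomial time. We show that lexicographic depth-first search, lexicographic breadth-first search and maximum cardinality search each capture P. This holds on all finite structures, with no auxiliary order or successor, and with one fixed quantifier-free sentence. No other search among the seven standard ones captures P unless P is contained in polylogarithmic space. For plain depth-first search, sentences that compare vertices only with named vertices capture exactly L. The exact class for unrestricted sentences over plain depth-first search remains open.

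## 1. Introduction

Li, Kim and Wang (2023) use graph search to go beyond the Weisfeiler-Lehman (WL) test. Their idea is to let a search carry information through a graph, while arranging that the result is *invariant under search order permutation*. The search may break symmetry as it likes, provided the answer does not depend on its choices.

This idea points to a problem in descriptive complexity. Bhaskar, Lindell and Weinstein (2020), hereafter BLW, interpret a graph in an input structure, search it, and evaluate a first-order sentence on the visiting order. The truth value must be the same for every run. Given a successor relation on the input, generic search then captures L and breadth-first search captures NL. They report these as the largest classes known to be captured by invariance over a first-order definable family of presentations. They ask "what other complexity classes can be characterized by certain types of graph search?", and in particular "whether depth-first traversal invariance captures a meaningful complexity class, like polynomial time".

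A hardness proof that prescribes the tie-breaking rule is of no use here, because an adversary breaks the ties. On an unordered input there is a second obstacle: there is no order along which to lay out a computation. We use the first obstacle to remove the second. The search first meets one large tie, and however it resolves that tie, it produces a linear order. It then uses this order to select and evaluate a circuit whose output is the same for every order.

Our contributions are as follows.

- We prove that LexDFS, LexBFS and maximum cardinality search capture P on all finite structures (Theorem 5.1). No successor is needed, whereas both theorems of BLW fail without one (Proposition 5.6).
- We determine the class captured by each of the seven standard searches for *anchored* sentences. It is always L, NL or P, and for depth-first search it is L (Theorems 5.1 and 5.2).
- We show that a maximal neighbourhood search order can be computed in NC (Theorem 5.3). Together with known algorithms, this settles which of the seven searches capture P, assuming that P is not contained in polylogarithmic space (Corollary 5.4).

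## 2. Related Work

**Invariant definability.** The closest work is BLW. We use their definitions, their two-copy device for fixing the start vertex, and their reduction from reachability to distance, which they credit to Tompa. With Li et al. (2023) we share the invariance requirement above and, in our LexBFS construction, level-by-level propagation. Building an order by arbitrary choices and then computing with it goes back to nondeterministic fixed-point languages (Abiteboul and Vianu, 1991). Those languages have an iteration operator, while we have only one search of one undirected graph. Invariance is a semantic condition, so our result does not give a logic for P in the sense of Gurevich (1988).

**Hardness of graph search.** Reif (1985) proved that depth-first search with prescribed tie-breaking is P-complete. Cook (1985) did so for the greedy maximal clique, and our LexDFS construction adapts his simulation. Dahlhaus (1993) proved that LexBFS is P-complete. We claim no priority for the hardness of LexBFS on ordered inputs. What we add for it is a construction that is both order-free and correct for every run. The one-way gadget in Section 4.4 is of a kind familiar from threshold activation processes (Chen, 2009).

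**Parallel graph search.** Aggarwal and Anderson (1988) reduced finding some depth-first order to weighted bipartite matching. With Fenner, Gurjar and Thierauf (2016), this gives uniform circuits of polylogarithmic depth and quasipolynomial size; see Chauhan, Datta and Praveen (2025). Bipartite matching has since been placed in NC (Chatterjee et al., 2026), but we need only the older bound. Our algorithm for maximal neighbourhood search follows the refinement method of Klein (1996), developed further by Dahlhaus (1993) and by Dahlhaus and Karpinski (1994).

## 3. Preliminaries

Graphs are finite, simple and undirected. Structures are finite and have at least two elements. A *query* is an isomorphism-closed class of structures over a finite vocabulary. We write polyL for polylogarithmic space.

**Graph searching.** The *label* of an unvisited vertex is its set of visited neighbours. A search repeatedly visits any vertex whose label is not beaten by that of another unvisited vertex. The seven standard searches (Corneil and Krueger, 2008) are listed below.

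| Search | Label $X$ beats label $Y$ when |
|---|---|
| Generic search (GS) | $X\neq\emptyset=Y$ |
| BFS | the earliest vertex of $X\cup Y$ is in $X\setminus Y$ |
| DFS | the latest vertex of $X\cup Y$ is in $X\setminus Y$ |
| Maximal neighbourhood search (MNS) | $X\supsetneq Y$ |
| LexBFS | the earliest vertex of $X\triangle Y$ is in $X$ |
| LexDFS | the latest vertex of $X\triangle Y$ is in $X$ |
| Maximum cardinality search (MCS) | $\lvert X\rvert>\lvert Y\rvert$ |

An *$\mathcal S$-order* is the visiting order of some run of the search $\mathcal S$. Every search finishes one connected component before it starts another. In the last four searches, a label beats its proper subsets. Every LexBFS order is a BFS order.

**Interpretations.** A *definable set* in a structure $A$ is a finite disjoint union of first-order definable subsets of powers $A^j$, $j\ge0$. The formulas do not depend on $A$. An *interpretation* $\pi$ gives a graph $\pi(A)$ with a definable vertex set, a definable edge relation and finitely many definable constants. BLW encode disjoint unions by using constants as tags, which is equivalent when a successor with endpoints is present.

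**Definition 3.1.** A query $Q$ is *basic $\mathcal S$-invariant* if there are an interpretation $\pi$ and a first-order sentence $\varphi$ such that, for every $A$ and every $\mathcal S$-order $<$ of $\pi(A)$,

$$A\in Q\iff(\pi(A),<)\models\varphi .$$

The class $\mathrm{Inv}(\mathcal S)$ consists of the Boolean combinations of such queries. The class $\mathrm{Inv}^+(\mathcal S)$ consists of the queries that can be defined in this way when the input is expanded by an arbitrary successor relation with endpoints.

A sentence is *anchored* if every order atom in it has a constant on at least one side. Allowing only anchored sentences gives the classes $\mathrm{Anc}(\mathcal S)$ and $\mathrm{Anc}^+(\mathcal S)$.

**Known results.** We use the following.

- **(K1)** $\mathrm{Inv}^+(\mathrm{GS})=\mathrm L$ and $\mathrm{Inv}^+(\mathrm{BFS})=\mathrm{NL}$ (BLW, Theorems 8 and 9).
- **(K2)** Connected components, and a GS order from a given start vertex, are computable in logarithmic space (Reingold, 2008; BLW, Theorem 6). Following earliest neighbours back to the start then gives simple paths.
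- **(K3)** A maximal independent set, and hence a maximal clique, is computable in NC (Luby, 1986).
- **(K4)** Some DFS order is computable in polylogarithmic space, by evaluating the circuits described in Section 2.

## 4. Self-Ordering Search

Fix a query $Q\in\mathrm P$. We first put $Q$ into a form that works with any order a search produces, and then give a graph for each of the three searches. All proofs are in the appendix.

### 4.1. Self-Ordering Circuits

A NOR gate is true if none of its inputs is true. In particular, a NOR gate without inputs is true.

**Definition 4.1.** A *scheme* for $Q$ consists of the following objects, all definable in $A$ without an order.

- A loopless digraph $D$ with distinguished vertices $\mathit{yes}$ and $\mathit{no}$.
- A set $T$ with $|T|\ge|D|\geq 2$. We put $T^+=T\cup\{\bot,\top,\top'\}$.
- The *body* $B=T^+\times T^+\times D$. It has a wire $(t,t',g)\to(t',t'',h)$ whenever $g\to h$ in $D$.
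- The *preamble*, a NOR circuit with nonempty layers $C_0,\dots,C_d$, where $d\ge1$ is a constant and wires go only from one layer to the next. Its input layer is $C_0=\{i(t,u):t,u\in T,\ t\ne u\}$. Its last layer is $C_d=\{\kappa_v:v\in B\}$.

Given a linear order $\prec$ on $T$, extend it by $\bot\prec T\prec\top\prec\top'$, and make $i(t,u)$ true exactly when $t\prec u$. Call $v\in B$ *dead* if $\kappa_v$ is true, and *live* otherwise. For every $\prec$ we require a set $D_\prec\subseteq D$, containing $\mathit{yes}$ and $\mathit{no}$, such that:

1. $D_\prec$ induces an acyclic NOR circuit in which $\mathit{yes}$ is true iff $A\in Q$, and $\mathit{no}$ is true iff $A\notin Q$;
2. $(t,t',g)$ is live iff $t'$ is the successor of $t$ and $g\in D_\prec$.

The live vertices thus form $|T|+2$ layers, each a copy of $D_\prec$. The last layer contains $v_{\rm yes}=(\top,\top',\mathit{yes})$ and $v_{\rm no}=(\top,\top',\mathit{no})$.

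**Lemma 4.2.** *Every $Q\in\mathrm P$ has a scheme. Moreover, suppose the first live layer is given arbitrary values and the later live layers are evaluated as NOR gates on their live inputs. Then $v_{\rm yes}$ is true iff $A\in Q$, and $v_{\rm no}$ is true iff $A\notin Q$.*

Consider a definable graph with constants $r,a,b$ in one component. We say that it *decides $Q$ under $\mathcal S$* if, in every $\mathcal S$-order of that component starting at $r$, we have $a<b$ iff $A\in Q$.

**Lemma 4.3.** *If a definable graph decides $Q$ under $\mathcal S$, then $Q$ is basic $\mathcal S$-invariant with the sentence*

$$\varphi_0=(r_1<r_2\wedge a_2<b_2)\vee(r_2<r_1\wedge a_1<b_1).$$

### 4.2. LexDFS-guided Evaluation

LexDFS extends a clique greedily and uses older labels as priorities. Call the vertices of the preamble and the body *gates*. Two gates *conflict* if they are joined by a wire, or form a pair $\{i(t,u),i(u,t)\}$, or form a pair $\{\kappa_v,v\}$.

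Divide the gates into $d+5$ groups, in the order

$$C_0,\dots,C_d,\ B_\bot,\ B_T,\ B_\top,\ B_{\top'},$$

where the body is divided according to its first coordinate. The graph $G_{\rm D}$ consists of the gates, a root $r$, and sets $\Pi=\{p_t:t\in T\}$ and $F=\{f_1,\dots,f_{d+5}\}$. Its edges are as follows.

- The root is adjacent to $\Pi$, and $\Pi\cup F$ is a clique.
- Gates in the $j$-th group are adjacent to $f_j,\dots,f_{d+5}$.
- For $t\in T$, the gates $i(t,u)$ and $(t,t',g)$ are adjacent to $p_t$.
- Two distinct gates are adjacent iff they do not conflict.

**Lemma 4.4.** *$(G_{\rm D},r,v_{\rm yes},v_{\rm no})$ decides $Q$ under LexDFS.*

### 4.3. LexBFS-guided Evaluation

Here each level has a reference vertex, and a gate is true when it precedes that vertex. Let

$$H=\{\rho\}\cup B\cup\{\zeta(t,t'):t,t'\in T^+\}.$$

The levels of the graph $G_{\rm B}$ are, in order,

$$\{r\},\quad \Pi,\quad \{e(t,u),\bar e(t,u):t,u\in T,\ t\ne u\},\quad C_j\cup\{z_j\}\ \ (0\le j<d),\quad C_d\cup\{s\}\cup H.$$

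The edges between levels are as follows.

- The root is adjacent to $\Pi$. The vertex $e(t,u)$ is adjacent to $p_t$, and $\bar e(t,u)$ to $p_u$.
- The vertex $z_0$ is adjacent to all the $\bar e$ vertices. The gate $i(t,u)$ is adjacent to $e(t,u)$ and to all the $\bar e$ vertices except $\bar e(t,u)$.
- For $1\le j\le d$, a gate of $C_j$ is adjacent to $z_{j-1}$ and to those gates of $C_{j-1}$ that are *not* its inputs. The vertex $z_j$ is adjacent to all of $C_{j-1}$. In this rule, $s$ counts as a gate of $C_d$ without inputs, and every vertex of $H$ plays the part of $z_d$.

The edges inside the last level, between distinct vertices, are as follows.

- The vertex $s$ is adjacent to $\rho$.
- The gate $\kappa_v$ is adjacent to all of $H$ except $v$ and, when $v=(t,t',\mathit{yes})$, except $\zeta(t,t')$.
- The vertex $\rho$ is adjacent to every $(\bot,t',g)$ and every $\zeta(\bot,t')$.
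- The vertex $(t',t'',h)$ is adjacent to every $\zeta(t,t')$, and to every $(t,t',g)$ with $g\not\to h$.
- The vertex $\zeta(t',t'')$ is adjacent to every $(t,t',g)$.

**Lemma 4.5.** *$(G_{\rm B},r,v_{\rm yes},v_{\rm no})$ decides $Q$ under LexBFS.*

### 4.4. MCS-guided Evaluation

MCS forgets the order of earlier visits, so $\prec$ must be recorded in the *set* of visited vertices.

**A monotone network.** Regard $\kappa_v$ as an additional input of $v\in B$. For each gate $g\notin C_0$, create an OR node $g^0$ with inputs $h^1$ and an AND node $g^1$ with inputs $h^0$, where $h$ ranges over the inputs of $g$. For the input layer, create *seeds* $\sigma(t,u)=i(t,u)^1=i(u,t)^0$.

Replace each arc $x\to y$ by new vertices $\alpha,\alpha',\beta$ and edges $x\alpha$, $x\alpha'$, $\alpha\beta$, $\alpha'\beta$, $\beta y$. Call the resulting graph $W$. Each non-seed has a threshold $\theta$. This is 1 for OR nodes and for $\alpha,\alpha'$, it is 2 for $\beta$, and it is the number of inputs for an AND node.

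**The graph.** Put $U=|W|+1$. The graph $G_{\rm M}$ contains $W$, a root $r$, and a clique $K$ of size $5U$, which is the neighbourhood of $r$. For each $t\in T$ it also contains a *block*: a clique $X_t\cup Y_t\cup Z_t$ whose three parts each have size $6U$. The remaining edges are as follows.

- For $t\ne u$, join $X_t$ completely to $Z_u$, and $Y_t$ completely to $Y_u$.
- Join $\sigma(t,u)$ to $Y_t$ and to every $Z_w$ with $w\ne u$.
- Join every non-seed of $W$ to every $Z_w$.
- A vertex of $X_t$ has $5U$ neighbours in $K$, a vertex of $Y_t$ has $4U$, and a non-seed $x\in W$ has $2U-\theta(x)$. Seeds and vertices of $Z_t$ have none.

**Lemma 4.6.** *The graph $G_{\rm M}$ can be chosen definable, and $(G_{\rm M},r,v^1_{\rm yes},v^1_{\rm no})$ decides $Q$ under MCS.*

## 5. Expressivity Analysis

**Comparison with polynomial time.** The three constructions give our main result.

**Theorem 5.1.** *For $\mathcal S\in\{\mathrm{LexDFS},\mathrm{LexBFS},\mathrm{MCS}\}$,*

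$$\mathrm{Anc}(\mathcal S)=\mathrm{Inv}(\mathcal S)=\mathrm{Anc}^+(\mathcal S)=\mathrm{Inv}^+(\mathcal S)=\mathrm P .$$

*The quantifier-free sentence $\varphi_0$ suffices for every query in* P.

By the table in Section 3, being a LexDFS or LexBFS order is a first-order property of ordered graphs. Thus P is captured by invariance over a first-order definable family of presentations. The theorem also shows that producing *any* order of one of these three searches is P-hard.

**Comparison with logarithmic space.** For anchored sentences we can identify the class of each remaining search.

**Theorem 5.2.** $\mathrm{Anc}^+(\mathrm{GS})=\mathrm{Anc}^+(\mathrm{DFS})=\mathrm{Anc}^+(\mathrm{MNS})=\mathrm L$ *and* $\mathrm{Anc}^+(\mathrm{BFS})=\mathrm{NL}$.

So anchored sentences already have the full expressive power for five of the seven searches. For DFS and MNS we bound the power of unrestricted sentences from above.

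**Theorem 5.3.** *An MNS order of any graph can be computed in* NC. *Hence* $\mathrm{Inv}^+(\mathrm{MNS})\subseteq\mathrm{NC}$.

**Corollary 5.4.** *Unless* $\mathrm P\subseteq\mathrm{polyL}$, *the searches among the seven with $\mathrm{Inv}^+(\mathcal S)=\mathrm P$ are exactly LexDFS, LexBFS and MCS.*

Some hypothesis is needed, since all seven classes coincide if $\mathrm L=\mathrm P$.

**Comparison with $k$-WL.** Li et al. observe that tie-invariant information from DFS can escape 3-WL. For our three searches it escapes every dimension.

**Corollary 5.5.** *Let $\mathcal S$ be as in Theorem 5.1. For every $k$, there are two graphs with constants that $k$-WL does not distinguish, such that $\varphi_0$ holds in every $\mathcal S$-order of the first and in no $\mathcal S$-order of the second.*

**The role of the successor.** The characterisations of L and NL by GS, BFS and DFS do need the successor.

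**Proposition 5.6.** *Over the empty vocabulary, every query in $\mathrm{Inv}(\mathrm{GS})$, $\mathrm{Inv}(\mathrm{BFS})$ or $\mathrm{Anc}(\mathrm{DFS})$ holds for a finite or cofinite set of cardinalities. In particular, none of these classes contains parity.*

## 6. Conclusion

Three classical searches can turn their own tie-breaking into an order and then carry out any polynomial-time computation along it. This extends the characterisations of L and NL by graph search to P, and removes the successor. Plain DFS does not reach P unless $\mathrm P\subseteq\mathrm{polyL}$, and it gives exactly L for anchored sentences. We have not determined whether unrestricted sentences over DFS or MNS orders define anything outside L.

## References

- Abiteboul, S. and Vianu, V. Non-determinism in logic-based languages. *Ann. Math. Artif. Intell.* 3, 1991.
- Aggarwal, A. and Anderson, R. J. A random NC algorithm for depth first search. *Combinatorica* 8, 1988.
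- Bhaskar, S., Lindell, S. and Weinstein, S. Traversal-invariant characterizations of logarithmic space. arXiv:2006.07067, 2020.
- Cai, J.-Y., Fürer, M. and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R. and Thierauf, T. Bipartite matching is in NC. Preprint, 2026.
- Chauhan, A., Datta, S. and Praveen, M. Parallel complexity of depth-first-search and maximal path in restricted graph classes. arXiv:2506.14974, 2025.
- Chen, N. On the approximability of influence in social networks. *SIAM J. Discrete Math.* 23, 2009.
- Cook, S. A. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64, 1985.
- Corneil, D. G. and Krueger, R. M. A unified view of graph searching. *SIAM J. Discrete Math.* 22, 2008.
- Dahlhaus, E. The parallel complexity of elimination ordering procedures. *WG 1993*, LNCS 790.
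- Dahlhaus, E. and Karpinski, M. An efficient parallel algorithm for the minimal elimination ordering (MEO) of an arbitrary graph. *Theoret. Comput. Sci.* 134, 1994.
- Fenner, S., Gurjar, R. and Thierauf, T. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.
- Gurevich, Y. Logic and the challenge of computer science. In *Current Trends in Theoretical Computer Science*, 1988.
- Immerman, N. *Descriptive Complexity*. Springer, 1999.
- Klein, P. N. Efficient parallel algorithms for chordal graphs. *SIAM J. Comput.* 25, 1996.
- Li, S., Kim, D. and Wang, Q. Local vertex colouring graph neural networks. *ICML*, 2023. arXiv:2403.06080.
- Luby, M. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15, 1986.
- Reif, J. H. Depth-first search is inherently sequential. *Inf. Process. Lett.* 20, 1985.
- Reingold, O. Undirected connectivity in log-space. *J. ACM* 55, 2008.

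## A. Proofs

### Proof of Lemma 4.2

*A circuit from an order.* We use the standard tableau construction (see Immerman, 1999). Given a linear order on $A$, encode $A$ by listing the atomic types of its tuples of a fixed, sufficient length in lexicographic order. Take a one-tape machine that decides $Q$ from this encoding in fewer than $|A|^m$ steps, and index times and cells by $A^m$.

Each bit of the tableau is a fixed Boolean function of the bits of the neighbouring cells at the preceding time. Express these functions by NOR gates. An initial bit is a gate with no input if it should be true, and with one always-true input otherwise. Add the output gates $\mathit{yes}$ and $\mathit{no}$. The gate set $\Gamma$ is a finite disjoint union of powers of $A$. Only the wires depend on the order, and they are first-order definable from it.

*Removing the order from the wires.* Let $D$ consist of $\Gamma$ and, for every pair $(g,h)\in\Gamma^2$, a path

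$$g\to w_1(g,h)\to w_2(g,h)\to h.$$

Put $T=A\sqcup D$. Any order $\prec$ on $T$ restricts to an order on $A$, which determines a circuit on $\Gamma$. Let $D_\prec$ consist of $\Gamma$ and the vertices $w_1(g,h),w_2(g,h)$ for the wires $g\to h$ of this circuit. Each wire has become a double negation, so condition 1 holds.

*The preamble.* The property of $(t,t',g)$ in condition 2 is first-order in $A$, $T$ and $\prec$. Translate its negation into a circuit, with gates indexed by a subformula, a sign, an assignment and a layer. Atoms $t\prec u$ with $t\neq u$ are read from $C_0$. All other atoms are constants whose values are definable without $\prec$. So the wiring is definable without an order.

The circuit can be layered as required. The inputs $i(t,u)$ and $i(u,t)$ are complementary, so negation gates make both values available in every layer. Both constants are available from layer 2 on. If some values are available in all layers from $j$ on, then their NOR is available from layer $j+1$ on, and their OR from layer $j+2$ on. By induction, every subformula and its negation are available in all sufficiently late layers. Take the last layer to consist of the gates $\kappa_v$.

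*Evaluation.* Let the depth of $g\in D_\prec$ be the length of a longest directed path in $D_\prec$ ending at $g$. By induction on $\delta$, the copies of a gate of depth $\delta$ have the correct value from live layer $\delta+2$ on, whatever the values in layer 1. All depths are less than $|D|\le|T|$, so the last layer is correct. ∎

### Proof of Lemma 4.3

Take two copies of the graph and add the edge $r_1r_2$. Consider any $\mathcal S$-order, and assume by symmetry that $r_1<r_2$. Let $G_2$ be the second copy of the component of $r$.

The search does not begin the joined component in $G_2$, since it would then reach $r_2$ before $r_1$. Hence $r_2$ is the first vertex visited in $G_2$. All other vertices of $G_2$ have all their neighbours in $G_2$. Whether one label beats another depends only on the two labels and the relative order of their elements. So the order restricted to $G_2$ is an $\mathcal S$-order starting at $r_2$, and $a_2<b_2$ iff $A\in Q$. ∎

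### Proof of Lemma 4.4

After $r$, the unvisited vertices of $\Pi$ are adjacent to every visited vertex, while all other vertices miss $r$. So $\Pi$ is visited next. The unvisited vertices of $F$ are then adjacent to every visited vertex except $r$, while each gate also misses a vertex of $\Pi$. So $F$ follows.

Put $t\prec u$ if $p_t$ was visited *after* $p_u$. The *priority* of a gate is its label at this moment, compared by the LexDFS rule. Since $F$ was visited after $\Pi$, an earlier group has higher priority than a later group. Within $C_0$, and within $B_T$, a $\prec$-smaller first coordinate gives higher priority.

Call an unvisited gate a *candidate* if it is adjacent to all visited gates. A candidate beats every non-candidate, and two candidates are compared by priority. So, while candidates exist, the search visits one of highest priority. Let $I$ be the set of gates visited until no candidate remains. Then $I$ has no conflicts, and

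$$(*)\qquad\text{every gate }g\notin I\text{ conflicts with a gate of }I\text{ of at least its priority.}$$

For $(*)$, take the gate whose visit ended the candidacy of $g$.

If $t\prec u$, then $i(t,u)$ has strictly higher priority than every gate it conflicts with. Hence $i(t,u)\in I$ and $i(u,t)\notin I$. For a gate of $C_j$ with $j\ge1$, the conflicting gates of at least its priority are exactly its inputs. So it lies in $I$ iff none of its inputs does. By induction, a preamble gate lies in $I$ iff it is true.

A dead vertex $v$ conflicts with $\kappa_v\in I$, so $v\notin I$. If $v$ is live, then $\kappa_v\notin I$, and the only conflicting gates that can lie in $I$ are live. Among these, the inputs of $v$ have higher priority and the gates in the next layer have lower priority. So $v\in I$ iff none of its live inputs is in $I$.

By Lemma 4.2, exactly one of $v_{\rm yes}$ and $v_{\rm no}$ lies in $I$, and it is $v_{\rm yes}$ iff $A\in Q$. Gates in $I$ precede all other gates. ∎

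### Proof of Lemma 4.5

We use the following property of LexBFS.

$(\dagger)$ If the label of $x$ beats that of $y$ at some moment when both are unvisited, then $x$ is visited before $y$.

This holds because later visits do not change the earliest vertex at which the two labels differ.

Each non-root vertex has a neighbour in the preceding level, and no edge skips a level. So the levels are the distance classes from $r$, and they are visited in order. Put $t\prec u$ if $p_t$ is visited *before* $p_u$.

By $(\dagger)$, $e(t,u)<\bar e(t,u)$ iff $t\prec u$. In their preceding level, the neighbourhoods of $i(t,u)$ and $z_0$ differ exactly at these two vertices. Hence $i(t,u)<z_0$ iff $i(t,u)$ is true.

Now let $g\in C_j$ with $j\ge1$. In the preceding level, the only neighbour of $g$ that $z_j$ lacks is $z_{j-1}$. The neighbours of $z_j$ that $g$ lacks are the inputs of $g$. Therefore

$$g<z_j\iff\text{no input of }g\text{ precedes }z_{j-1}.\tag{1}$$

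By induction, $g<z_j$ iff $g$ is true. In the last level this applies with any vertex of $H$ in place of $z_d$. So $s$ and the true gates $\kappa_v$ come first, then $H$, and then the false gates $\kappa_v$.

Call $\zeta(t,t')$ live if $t'$ is the successor of $t$, and dead otherwise. When the search reaches $H$, all live vertices have the same label $\Lambda$, consisting of $C_{d-1}$ and the true gates $\kappa_v$. The label of $\rho$ is $\Lambda\cup\{s\}$. The label of each dead vertex is a proper subset of $\Lambda$. By $(\dagger)$, the search visits $\rho$ and then all live vertices before anything else.

The common part $\Lambda$ does not affect comparisons. So this part of the run is a LexBFS from $\rho$ of the subgraph induced by $\rho$ and the live vertices. Its distance classes after $\rho$ are the live layers, each together with its vertex $\zeta$. Call a live gate true if it precedes the vertex $\zeta$ of its layer. The argument for (1) shows that every layer after the first obeys the NOR rule.

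By Lemma 4.2, exactly one of $v_{\rm yes}$ and $v_{\rm no}$ precedes $\zeta(\top,\top')$, and it is $v_{\rm yes}$ iff $A\in Q$. ∎

### Proof of Lemma 4.6

*Definability.* Let $\Omega=W\sqcup\{*\}$ and $K=\{1,\dots,5\}\times\Omega$. Each part of a block is a copy of $\{1,\dots,6\}\times\Omega$. Each non-seed $x$ has a definable set $\Theta(x)\subseteq W$ of size $\theta(x)$. Use $\{x\}$ for an OR node or a vertex $\alpha,\alpha'$, use $\{\alpha,\alpha'\}$ for a vertex $\beta$, and use the vertices $\beta$ of the incoming arcs for an AND node. Join $x$ to $(\{1,2\}\times\Omega)\setminus(\{1\}\times\Theta(x))$. Join $X_t$ to $K$, and $Y_t$ to $\{1,\dots,4\}\times\Omega$.

*Activation.* Given an order $\prec$ on $T$, activate the seeds $\sigma(t,u)$ with $t\prec u$. Then repeatedly activate a non-seed $x$ that has at least $\theta(x)$ active neighbours in $W$, until none is left.

In the gadget for an arc $x\to y$, the vertex $\beta$ cannot be the first to become active, because it has only one neighbour outside the gadget. So no gadget vertex becomes active before $x$. Once $x$ is active, all three eventually are. Hence, whatever the order of activation, the active nodes at the end form the least set that contains the initial seeds and is closed under the AND and OR rules.

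For a preamble gate $g$, induction shows that this set contains $g^1$ iff $g$ is true, and $g^0$ iff $g$ is false. For dead $v$ it therefore contains $v^0$ and not $v^1$. Thus dead vertices act as false inputs, and the induction continues through the live layers. By Lemma 4.2, exactly one of $v^1_{\rm yes}$ and $v^1_{\rm no}$ is activated, and it is $v^1_{\rm yes}$ iff $A\in Q$.

*Choosing the order.* After $r$ the search visits $K$, since only the vertices of $K$ are adjacent to all visited vertices. We claim that it then works in rounds. In each round it visits one whole block $t$, followed by the seeds $\sigma(t,u)$ for which block $u$ is still unvisited.

Suppose this has held so far, and let $J$ be the set of finished blocks. The *score* of an unvisited vertex is its number of visited neighbours minus $6U|J|$. With $w\notin J$, and with brackets denoting indicators, the scores are as follows.

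| Vertex | Score |
|---|---|
| in $X_w$ | $5U$ |
| in $Y_w$ | $4U$ |
| in $Z_w$ | in $[0,U)$ |
| non-seed $x\in W$ | $2U-\theta(x)+\#\{\text{visited neighbours in }W\}<3U$ |
| unvisited seed $\sigma(t,u)$ | $6U([t\in J]-[u\in J])\le0$ |

The last inequality holds because an unvisited seed with $t\in J$ must have $u\in J$.

If blocks remain, the next vertex therefore lies in some $X_t$. Keep $J$ fixed while this block is visited.

1. After $j\ge1$ visits in $X_t$, its remaining vertices have score $5U+j$. The other sets $X_w$ stay at $5U$, and all other scores are at most $4U+j$. So $X_t$ is completed.
2. Now $Y_t$ has score $10U$, and every other score is below $7U$. Since $Y_t$ is a clique, it keeps its lead and is completed.
3. Now $Z_t$ has score at least $12U$, and every other score is at most $10U$. So $Z_t$ is completed in the same way.

Add $t$ to $J$. The table holds again, except that the seeds $\sigma(t,u)$ with $u\notin J$ have score $6U$. They are visited next, and visiting them keeps all other scores within the stated ranges. This proves the claim.

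*Evaluation.* Let $\prec$ be the order in which the blocks were visited. Only vertices of $W$ now remain, and the visited vertices of $W$ are the seeds $\sigma(t,u)$ with $t\prec u$. From here on, an unvisited seed has score less than $U$. A non-seed has score at least $2U$ iff its threshold is met. So MCS carries out a complete activation process before it visits any other vertex. Hence $v^1_{\rm yes}<v^1_{\rm no}$ iff $A\in Q$. ∎

### Proof of Theorem 5.1

Lemmas 4.2–4.6 give $\mathrm P\subseteq\mathrm{Anc}(\mathcal S)$, using $\varphi_0$. The class $\mathrm{Anc}(\mathcal S)$ is contained in the other three, and all four are contained in $\mathrm{Inv}^+(\mathcal S)$. To decide a query in $\mathrm{Inv}^+(\mathcal S)$, take the successor from the input encoding, build the interpreted graphs, run the search once on each, and evaluate the sentences. This takes polynomial time. ∎

### Refining partitions for MNS

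The following construction is used for both Theorem 5.3 and Theorem 5.2.

In an ordered partition of the vertex set, let $\mathrm{Pre}(R)$ be the union of the classes before the class $R$. The partition is *valid* if, for every $x$ in a class $R$ and every $y$ in a later class, one of the following holds:

- some vertex of $\mathrm{Pre}(R)$ is adjacent to $x$ and not to $y$;
- $R=\{x\}$, and $x$ and $y$ have the same neighbours in $\mathrm{Pre}(R)$.

The one-class partition is valid, and a valid partition into singletons is an MNS order. A class $R$ is *uniform* if its vertices all have the same neighbours in $\mathrm{Pre}(R)$. We use two moves, discarding empty classes.

- **Split by $w\in\mathrm{Pre}(R)$.** Replace $R$ by $R\cap N(w)$ followed by $R\setminus N(w)$.
- **Pick $v\in R$,** where $R$ is uniform. Replace $R$ by $\{v\}$ followed by $R\setminus\{v\}$.

Both moves preserve validity. Newly separated pairs satisfy the first condition after a split and the second after a pick. For pairs that were already separated, either condition survives refinement. Refining one class does not change $\mathrm{Pre}$ of another, so different classes can be refined simultaneously.

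To refine a class $S$, declare every vertex of $\mathrm{Pre}(S)\cup S$ either *light* or *heavy*. We maintain an *active* class $R$, initially $S$. After a split by $w$, the active class is $R\setminus N(w)$ if $w$ is light, and $R\cap N(w)$ if $w$ is heavy. After picking $v$ it is $R\setminus\{v\}$. A *sweep* has two steps.

1. Let $M$ be the set of light vertices that can be reached through light vertices from the light vertices of $\mathrm{Pre}(S)$. List $M$ with $M\cap\mathrm{Pre}(S)$ first, and so that every other member has an earlier neighbour in the list. Split by the listed vertices in turn. This is legal, because a member of $M\cap S$ has been moved in front of the active class once its earlier neighbour has been used. Afterwards the vertices before the active class form the set $V'=\mathrm{Pre}(S)\cup(S\cap N(M))$, where $N(M)$ is the set of vertices with a neighbour in $M$. The light vertices of $V'$ are exactly $M$.
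2. Split by each heavy vertex of $V'$. This moves vertices only behind the active class.

The active class now consists of the vertices of $S$ that have no neighbour in $M$ and are adjacent to all of $V'\setminus M$. It is therefore uniform.

By (K2), the list of moves is computable in logarithmic space. Given any list of moves, each vertex can find the first move that removes it from the active class. Classes moved to the front appear in order of removal, and classes moved behind appear in the reverse order. So the resulting partition is also computable in logarithmic space.

### Proof of Theorem 5.3

Let $S$ be a class of a valid partition, with $|S|\ge2$. Call a vertex light if it has at most $|S|/2$ neighbours in $S$. Then every move removes at most $|S|/2$ vertices from the active class. Proceed as follows.

1. Perform a sweep.
2. Find a maximal clique $k_1,\dots,k_q$ among the heavy vertices of the active class. For each $j$ in turn, pick $k_j$ and split by it. After each such pair of moves, the active class is uniform and contains the rest of the clique. By maximality, the final active class $R'$ has only light vertices.
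3. Take a GS order of the subgraph induced by $R'$. For each vertex $w$ in this order, pick $w$ if it is the first vertex of its component, and in either case split by $w$.

The moves in step 3 are legal. When a component begins, the active class is the union of it and the later components. This class is uniform, since the earlier components have no edges to it. A vertex that is not first in its component has been moved to the front by an earlier neighbour before its turn.

At the end the active class is empty, so $S$ has been divided into classes of size at most $|S|/2$. The list of moves is found by a constant number of logarithmic-space computations and one use of (K3), so this refinement is in NC. Refining all classes in parallel $\lceil\log_2n\rceil$ times gives an MNS order of an $n$-vertex graph. Interpretations and first-order sentences can be evaluated in NC, which gives the second assertion.

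The same procedure shows that *every valid partition can be refined to an MNS order*. ∎

### Proof of Theorem 5.2

Configuration graphs of logarithmic-space machines are definable with a successor (BLW, Theorems 2 and 3).

*Lower bound L.* Take a deterministic machine that halts on every input, with unique accepting and rejecting configurations $\mathit{acc}$ and $\mathit{rej}$. Out-degrees are at most one, so each undirected component of its configuration graph has at most one halting configuration. Take two undirected copies, with start vertices $s_1$ and $s_2$. Add an edge from $\mathit{acc}_1$ to $\mathit{rej}_2$ and an edge from $\mathit{rej}_1$ to $\mathit{acc}_2$.

The constants $s_1,s_2,\mathit{acc}_1,\mathit{acc}_2$ now lie in two components, two in each. The vertex $s_1$ lies with $\mathit{acc}_1$ iff the machine accepts. Components are intervals under each of the seven searches. So the machine accepts iff $s_1$ and $\mathit{acc}_1$ are the first two or the last two of the four constants. This condition is quantifier-free.

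*Lower bound NL.* Add loops to the configuration digraph of a nondeterministic machine, and let $m$ be at least its number of vertices. Form an undirected graph on the pairs $(x,j)$, $0\le j\le m$, joining $(x,j)$ to $(y,j+1)$ whenever $x\to y$. Put $r=(\mathit{start},0)$ and $a=(\mathit{acc},m)$. Add a new path of length $m+1$ from $r$ to a new vertex $b$, and add the edge $ab$.

The distance from $r$ to $b$ is $m+1$. The distance from $r$ to $a$ is $m$ if the machine accepts. Otherwise it exceeds $m$, and by parity it is $m+2$. So this graph decides the query under BFS, and Lemma 4.3 applies.

*Upper bounds.* For GS and BFS use (K1). For DFS and MNS, call the $k$ constants *terminals*. It suffices to compute in logarithmic space an ordered partition in which each terminal is a singleton, and which can be refined to an order of the given search. Such a partition determines every anchored order atom.

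*DFS.* Handle the components one after another, each from an arbitrary root. A connected rooted graph without terminals becomes a single class. Otherwise find a simple path $v_0,\dots,v_\ell$ from the root to a terminal, and output its vertices as singletons. For each component $C$ left after deleting the path, let $j(C)$ be the largest $j$ such that $v_j$ has a neighbour in $C$. List these components by non-increasing $j(C)$. Partition each of them recursively, using a neighbour of $v_{j(C)}$ as its root.

A DFS can follow this plan. It may begin with the path. Suppose the path and an initial segment of the listed components have been visited, and $C$ is next. The latest vertex with an unvisited neighbour is then $v_{j(C)}$, so the search may enter $C$ at the chosen root. While $C$ is partly visited, the latest vertex with an unvisited neighbour lies in $C$, as do its unvisited neighbours. So the search may follow any DFS of $C$ from that root.

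Each recursive call has fewer terminals. The recursion depth is therefore at most $k$, and by (K2) the procedure uses logarithmic space.

*MNS.* Start from the one-class partition. Suppose a class $S$ with $|S|\ge2$ contains a nonempty set $Z$ of terminals. Call a vertex light if it has no neighbour in $Z$, and perform step 1 of a sweep. All of $Z$ remains active.

If some vertex of $V'$ is adjacent to some but not all of $Z$, split by it. Otherwise every heavy vertex of $V'$ is adjacent to all of $Z$. In that case finish the sweep, which leaves $Z$ active, and pick a terminal.

Each such refinement divides the terminals of a class or isolates a terminal. After at most $2k$ refinements, all terminals are singletons. This is a constant number of logarithmic-space computations. The resulting partition is valid, so it can be refined to an MNS order by the proof of Theorem 5.3. ∎

### Proof of Corollary 5.4

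The three named searches give P by Theorem 5.1. The classes for the other four are contained in polyL, by (K1), (K4) and Theorem 5.3. ∎

### Proof of Corollary 5.5

Cai, Fürer and Immerman (1992) give a query $Q\in\mathrm P$ with the following property. For every $\ell$, some $A\in Q$ and $A'\notin Q$ satisfy the same sentences of $\ell$-variable counting logic. Let $\pi$ be the interpretation for $Q$ from Theorem 5.1. If $\ell$ is large enough in terms of $k$ and $\pi$, then $\pi(A)$ and $\pi(A')$ satisfy the same sentences of $(k+1)$-variable counting logic. Hence $k$-WL does not distinguish them. ∎

### Proof of Proposition 5.6

Consider a graph definable in an $n$-element set from a bounded number of parameters. The permutations that fix the parameters have boundedly many orbits on pairs of vertices, and they preserve distances. The finite distances that occur form an initial segment of the natural numbers. So they are bounded independently of $n$.

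Now order the set, and order the vertices lexicographically. Components and lexicographically least shortest paths become first-order definable.

Order the vertices first by the least vertex of their component, then by their distance from it, and then by their least shortest path from it. This is a BFS order (BLW, Lemma 5), hence also a GS order, and it is first-order definable in the ordered set.

For DFS, run the procedure from the proof of Theorem 5.2, always making the least choice and using least shortest paths. By induction on its bounded recursion depth, it deletes only boundedly many path vertices. Every graph it meets is therefore definable from boundedly many parameters. So the ordered partition it outputs is first-order definable in the ordered set.

In each case, the query is equivalent to a first-order sentence about an $n$-element linear order. Such a sentence has the same truth value for all sufficiently large $n$. ∎
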